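# Change Point Detection without the Logarithm: Exact Rates from a Scale-Varying Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for $K$ change points among $N$ observations normally charge each change point a logarithm: $\log(N/K)$ for estimation, and at least $\log K$ for detection. We determine the actual charge for every configuration of segment lengths. It is governed by a quantity $V$ which, up to a boundary term, is half the total variation of the logarithms of the lengths. In dimension $D$, the minimax risk around any configuration has order $D(K+1)+V$, and it equals $(2+o(1))V$ when $V$ dominates. One forward–backward pass in a hidden Markov model whose transitions depend on the current scale attains this risk, up to an iterated logarithm, without knowing the configuration. It also yields a detector with false discovery rate control. When the segments have comparable lengths, this detector finds any prescribed fraction below one of the change points, at the parametric localization rate, at a signal strength independent of $N$ and $K$.

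## A Preliminary

### A.1 Change Point Detection Methods

Below, $\Delta$ is the size of a jump and $r$ is the length of the shorter adjacent segment. Risk means expected total squared error.

**Time-varying HMM:** The source paper starts from too many equidistant blocks and argues that message passing in a time-varying hidden Markov model moves the block boundaries onto the change points. The numbers of blocks and change points are fixed there. We take from it the idea that a rough initialization followed by one sweep suffices. We then ask how many essentially different initializations exist, and which transition law should weight them.

**Penalized least squares:** The methods of Birgé & Massart (2001) and Lebarbier (2005) give risk $O(K\log(eN/K))$. Gao, Han & Zhang (2020) show that this is the worst-case order for $K\ge2$, and that the order is $\log\log N$ for $K=1$. Proposition 1 shows that penalties depending only on the number of change points lose this logarithm even for equally spaced changes, where our risk is $O(K)$.

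**Multiscale methods:** Following Frick, Munk & Sieling (2014), Verzelen, Fromont, Lerasle & Reynaud-Bouret (2023) recover all change points when $\Delta^2r\gtrsim\log(N/r)$, which is optimal for that task. For one isolated bump of length $r$, the sharp threshold is $2\log(N/r)$ (Dümbgen & Spokoiny, 2001; Arias-Castro, Donoho & Huo, 2005; Chan & Walther, 2013). Our $2V$ extends this expression to arbitrary configurations. Discretizing positions according to scale is an idea from these papers.

**FDRSeg:** Li, Munk & Sieling (2016) control the false discovery rate of a segmentation. Their accuracy guarantees contain $\log N$.

**Bayesian methods:** Du, Kao & Kou (2016) study maximum marginal likelihood segmentation. Berlind, Cappello & Padilla (2025, arXiv:2507.01558) prove posterior localization for a single change, with logarithmic factors.

To our knowledge, neither the risk for a general configuration nor an adaptive detection guarantee free of logarithms was previously known.

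### A.2 Information Identities

Let $\mu$ be a random vector with finitely many values and $\xi$ an independent standard normal vector. Put $\mathrm{mmse}(s)=\mathbb E\|\mu-\mathbb E[\mu\mid\sqrt s\mu+\xi]\|^2$. This function is nonincreasing and at most $\mathbb E\|\mu\|^2$. Guo, Shamai & Verdú (2005) show that

$$I(\mu;\mu+\xi)=\tfrac12\int_0^1\mathrm{mmse}(s)\,ds.\tag{1}$$

Our use of (1) follows the all-or-nothing arguments of Reeves, Xu & Zadik (2019). We also use the progressive mixture rule (Yang & Barron, 1999; Catoni, 2004) and the splitting of a Gaussian observation into independent copies (Nemirovski, 2000).

### A.3 Setting and Main Result

Throughout, $C$ and $c_0$ are positive universal constants, and $C_\varepsilon$ depends only on $\varepsilon$. We write $|\cdot|$ for the norm on $\mathbb R^D$ and $\|g\|^2=\sum_i|g_i|^2$. Intervals consist of integers.

**A1:** We observe $Y_i=\mu_i+\xi_i\in\mathbb R^D$ for $i=1,\dots,N$, with independent $\xi_i\sim\mathcal N(0,I_D)$.

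**A2:** A segmentation $\tau$ is a sequence $0=\tau_0<\dots<\tau_{K+1}=N$, with lengths $n_k=\tau_k-\tau_{k-1}$. The signals constant on each $(\tau_{k-1},\tau_k]$ form the space $\mathcal S(\tau)$. There is no restriction on $K$, the lengths or the levels.

**A3:** The class $\Theta(\tau)$ is the union of $\mathcal S(\tau')$ over all $\tau'$ with $K$ change points and $n_k/2\le n_k'\le2n_k$ for every $k$. Its minimax risk is
$$R(\tau)=\inf_{\hat\mu}\sup_{\mu\in\Theta(\tau)}\mathbb E\|\hat\mu-\mu\|^2.$$

For $1\le k\le K$, put $r_k=\min(n_k,n_{k+1})$ and $\rho_k=\log(n_{k+1}/n_k)$. Let $k^*$ index a longest segment, and define

$$V(\tau)=\sum_{k<k^*}\log\frac{n_k}{r_k}+\sum_{k\ge k^*}\log\frac{n_{k+1}}{r_k}.$$

Thus $V$ adds up the drops in log length met when walking from either end to the longest segment. Telescoping gives

$$T(\tau):=\sum_{k=1}^K|\rho_k|=2V(\tau)+\partial(\tau),\qquad \partial(\tau):=\log\frac{n_{k^*}^2}{n_1n_{K+1}}\in[0,2\log N].\tag{2}$$

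Equal lengths give $V=0$. A central bump of length $r\le N/3$ gives $V=\log(N/r)+O(1)$. Finally, set

$$L(\tau)=\sum_{k=1}^K\log(e+|\rho_k|),\qquad H(\tau)=D(K+1)+V(\tau)+L(\tau).$$

**Theorem 1.** *(a) For every $\tau$ and every $\varepsilon\in(0,1)$,*

$$\max\{D(K+1),\ (2-\varepsilon)V-C_\varepsilon K\}\le R(\tau)\le(2+\varepsilon)V+C_\varepsilon D(K+1).$$

*In particular, $R(\tau)\asymp D(K+1)+V(\tau)$ with universal constants.*

*(b) For $\eta\in(0,1/2]$, the estimator $\hat\mu$ of Section B takes only $Y$ and $\eta$ as input and uses $O(DN^2)$ arithmetic operations. For every signal $\mu$, every $\tau$ and every $f\in\mathcal S(\tau)$,*

$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{2V(\tau)}{1-\eta}+C\Big\{\|\mu-f\|^2+\frac{D(K+1)}\eta+L(\tau)\Big\}.$$

The term $L$ is what we pay for adaptation. For $K\ge1$, concavity and (2) give

$$L\le K\log(e+T/K)\le\varepsilon V+C_\varepsilon K+K\log(1+\partial/K).\tag{3}$$

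So (b) matches (a) whenever $\partial=O(K+V)$, which includes every configuration with $K\ge\log N$. For $K=1$ the remainder is $O(\log\log N)$, and the lower bound of Gao, Han & Zhang shows that it cannot be removed in general.

## B Normal Mean Shift Model

This section constructs the estimator. Its hidden states locate a change point only up to a fraction of $r_k$, and a local sweep finds the exact position.

**Splitting the data.** Let $X(u)=uY+\mathbb B(u)$ for $u\in[0,1]$, where $\mathbb B$ is an independent standard Brownian bridge in $\mathbb R^{ND}$. Then $X$ is a Brownian motion with drift $\mu$. Hence

$$Z=X(\eta)/\eta\sim\mathcal N(\mu,\eta^{-1}I)\qquad\text{and}\qquad W(s)=X(\eta+s)-X(\eta),\quad 0\le s\le1-\eta,$$

are independent.

**Hidden states.** A *window* is a set of positions $J=\{x,\dots,x+h-1\}$, where $h=2^j$ with $j\ge0$, $x$ is a positive multiple of $h$, and $x+2h-1\le N$. Its level is $j(J)=j$. There are at most $2N$ windows. The two ends $\{0\}$ and $\{N\}$ are given level $\lfloor\log_2N\rfloor$.

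An *initialization* is a sequence $\mathbf J=(J_1<\dots<J_K)$ of disjoint windows, with any $K\ge0$. We put $J_0=\{0\}$ and $J_{K+1}=\{N\}$. Its *cores* are the nonempty intervals $B_k=(\max J_{k-1},\min J_k]$.

**One sweep.** For a window $J$, let $\alpha$ and $\beta$ be the means of $Z$ on the flanks $(x-h,x]$ and $(x+h-1,x+2h-1]$. Choose

$$t(J)\in\operatorname*{argmin}_{t\in J}\ \sum_{i=x+1}^{t}|Z_i-\alpha|^2+\sum_{i=t+1}^{x+h-1}|Z_i-\beta|^2,$$

and put $t(\{0\})=0$, $t(\{N\})=N$. The fit $f_{\mathbf J}$ equals, on $(t(J_{k-1}),t(J_k)]$, the mean of $Z$ over $B_k$.

**Transition law.** Let $J$ be a window or an end, and let $J'$ be a window disjoint from it. Let $d$ be the largest distance between a point of $J$ and a point of $J'$. Set $\ell=\lfloor\log_2d\rfloor$ and $v=\ell-j(J')$, which is nonnegative because $d\ge|J'|$. Define

$$w(J,J')=\frac{2^{-v}}{16\,(1+|\ell-j(J)|)^2(1+v)^2}.$$

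On a given side of $J$, at most $2^{v+1}$ windows share a pair $(\ell,v)$. Their weights therefore sum, over all $(\ell,v)$, to at most $\frac18(\frac{\pi^2}3-1)\frac{\pi^2}6<\frac12$.

The chain is run inward from both ends, and the two runs meet at a pivot segment $p\in\{1,\dots,K+1\}$:

$$\Pi(\mathbf J)=\frac14\sum_{p=1}^{K+1}\ \prod_{k=1}^{p-1}w(J_{k-1},J_k)\prod_{k=p}^{K}w(J_{k+1},J_k).$$

The total mass of $\Pi$ is at most $\frac14(\sum_{m\ge0}2^{-m})^2=1$.

**Posterior mean.** Let

$$M(s)=\sum_{\mathbf J}\Pi(\mathbf J)\exp\{\langle f_{\mathbf J},W(s)\rangle-s\|f_{\mathbf J}\|^2/2\},$$

and let $m_s$ be the average of the fits $f_{\mathbf J}$ with weights proportional to these summands. Draw $S$ uniformly from $[0,1-\eta]$ and set $\hat\mu=m_S$. By Jensen's inequality, averaging over the added randomness can only lower the risk.

**Messages.** For $J<J'$, let $a$ be the mean of $Z$ on $(\max J,\min J']$, and put

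$$\phi(J,J')=\exp\sum_{t(J)<i\le t(J')}\big\{\langle a,W_i(s)\rangle-s|a|^2/2\big\}.$$

Starting from $F(\{0\})=1$ and $G(\{0\})=0$, the forward messages before and after the pivot are

$$F(J')=\sum_{J<J'}F(J)\,w(J,J')\,\phi(J,J'),\qquad G(J')=\sum_{J<J'}\big[F(J)+G(J)\,w(J',J)\big]\phi(J,J').$$

Here $F$ is computed at windows, and $G$ at windows and at $\{N\}$. Then $M(s)=G(\{N\})/4$. The corresponding backward pass gives the posterior probability of each consecutive pair $(J,J')$, and hence $m_s$. With cumulative sums, the sweeps cost $O(DN\log N)$ and the messages cost $O(DN^2)$.

## C Proof of Theorem 1

Given $\tau$, let $h_k$ be the largest power of two not exceeding $\max(1,r_k/4)$. Then

$$r_k/8<h_k\le r_k,\qquad h_k-1\le r_k/4,\qquad 2h_k-1\le r_k.\tag{4}$$

By (4), there is a window $J_k$ of size $h_k$ containing $\tau_k$, and its flanks lie in segments $k$ and $k+1$. These windows form an initialization $\mathbf J(\tau)$. Its core $B_k$ lies in segment $k$ and has at least $n_k/2$ points. The largest distance between $J_{k-1}$ and $J_k$ lies in $[n_k,3n_k/2]$.

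We first show that one sweep from this initialization loses no logarithm, whatever the jump sizes.

**Lemma 1.** *For every $\mu$ and every $f\in\mathcal S(\tau)$,*
$$\mathbb E\|f_{\mathbf J(\tau)}-\mu\|^2\le C\{\|\mu-f\|^2+D(K+1)/\eta\}.$$

**Proof:** Write $Z=f+b+\sigma\zeta$, where $b=\mu-f$, $\sigma^2=1/\eta$ and $\zeta$ is standard normal. Let $\theta_k$ be the levels of $f$. Put $\Delta_k=|\theta_{k+1}-\theta_k|$ and $t_k=t(J_k)$, and let $b^{(k)}$ be the restriction of $b$ to segments $k$ and $k+1$. We claim that

$$\mathbb E\,\Delta_k^2|t_k-\tau_k|\le C(D\sigma^2+\|b^{(k)}\|^2).\tag{5}$$

Assume $\Delta_k>0$, and let $\delta=\max(|\alpha-\theta_k|,|\beta-\theta_{k+1}|)$ be the error of the flank means. We have $\mathbb E\,h_k\delta^2\le2D\sigma^2+\|b^{(k)}\|^2$. There are two cases.

1. If $\delta>\Delta_k/4$, then $\Delta_k^2|t_k-\tau_k|\le16h_k\delta^2$, whose expectation satisfies (5).

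2. Suppose $\delta\le\Delta_k/4$ and $t_k=\tau_k+l$ with $l>0$; the other side is symmetric. Comparing the criterion at $t_k$ and $\tau_k$ shows that the mean $\bar Z$ on $(\tau_k,t_k]$ satisfies $|\bar Z-\alpha|\le|\bar Z-\beta|$. Hence $|\bar Z-\theta_{k+1}|\ge\Delta_k/4$. If the mean of $b$ on this interval has norm at least $\Delta_k/8$, then $l\Delta_k^2\le64\|b^{(k)}\|^2$. Otherwise the walk $S_l=\sum_{i=1}^l\zeta_{\tau_k+i}$ satisfies $|S_l|\ge al$, where $a=\Delta_k/(8\sigma)$.

Extend the walk indefinitely, and let $l^*$ be the last $l\ge0$ with $|S_l|\ge al$. Doob's inequality and $\mathbb E|S_l|^4\le3D^2l^2$ give

$$\mathbb P(2^j\le l^*<2^{j+1})\le12D^2a^{-4}4^{-j}.$$

So $\mathbb P(l^*\ge u)\le\min\{1,CD^2a^{-4}u^{-2}\}$ for all $u>0$. Integrating gives $\mathbb E\,l^*\le CD/a^2$, which proves (5).

Let $\hat\theta_k$ be the mean of $Z$ on $B_k$. The $k$th fitted segment has at most $3n_k/2\le3|B_k|$ points, so

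$$\|f_{\mathbf J(\tau)}-f\|^2\le6\sum_k|B_k|\,|\hat\theta_k-\theta_k|^2+2\sum_k\Delta_k^2|t_k-\tau_k|.$$

The first sum has expectation at most $D\sigma^2(K+1)+\|b\|^2$. For the second, use (5) and $\sum_k\|b^{(k)}\|^2\le2\|b\|^2$. The triangle inequality finishes the proof. □

**Lemma 2.** *(i) $\log(1/\Pi(\mathbf J(\tau)))\le V(\tau)+CL(\tau)+\log4$.*

*(ii) As $\tau'$ ranges over the segmentations in A3, $\mathbf J(\tau')$ takes at most $e^{V(\tau)+CK}$ values.*

**Proof:** (i) Keep only the term $p=k^*$. For $k<k^*$, consider the factor $w(J_{k-1},J_k)$. By (4),

$$2^v\le12\,n_k/r_k,\qquad 1+v\le C(1+|\rho_k|).$$

For $k\ge2$ we also have $|\ell-j(J_{k-1})|\le C(1+|\rho_{k-1}|)$. For $k=1$ this last bound is replaced by $C(1+\log(N/n_1))$. Since $N/n_1\le(K+1)e^{T}$,

$$\log\big(1+\log(N/n_1)\big)\le\log\Big(1+\sum_k(1+|\rho_k|)\Big)\le\sum_k\log(2+|\rho_k|)\le L.$$

The factors with $k\ge k^*$ satisfy the mirror-image bounds. Taking logarithms and summing proves (i), because $K\le L$.

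(ii) For $k<k^*$, choose the windows from left to right. Given $J_{k-1}$, the window $J_k$ has size in $(r_k/16,2r_k]$ and lies within distance $3n_k$. This leaves at most $Cn_k/r_k$ choices. For $k\ge k^*$, choose from right to left, with at most $Cn_{k+1}/r_k$ choices each. □

**Lemma 3.** *For any prior $\Pi$ of total mass at most one and any $\mathbf J$,*

$$\mathbb E\big[\|\hat\mu-\mu\|^2\mid Z\big]\le\|f_{\mathbf J}-\mu\|^2+\frac2{1-\eta}\log\frac1{\Pi(\mathbf J)}.$$

**Proof:** Condition on $Z$, so that the fits form a fixed finite set and $m_s$ is bounded. Itô's formula gives $d\log M=\langle m_s,dW\rangle-\frac12\|m_s\|^2ds$. Since $W$ has drift $\mu$ and $M(0)\le1$,

$$\mathbb E\log M(1-\eta)\le\frac12\int_0^{1-\eta}\big(\|\mu\|^2-\mathbb E\|m_s-\mu\|^2\big)ds.$$

Keeping a single summand of $M$ gives

$$\mathbb E\log M(1-\eta)\ge\log\Pi(\mathbf J)+\frac{1-\eta}2\big(\|\mu\|^2-\|f_{\mathbf J}-\mu\|^2\big).$$

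Compare the two bounds and divide by $(1-\eta)/2$. □

For the lower bound, short segments may form clusters within clusters, so their positions cannot be randomized independently. We randomize them one after another instead.

**Lemma 4.** *For every $\varepsilon\in(0,1)$, $R(\tau)\ge(2-\varepsilon)V(\tau)-C_\varepsilon K$.*

**Proof:** *Step 1: a random segmentation.* Consider the maximal strictly decreasing runs $n_a>\dots>n_b$, with $a<b$, in the sequence $n_1,\dots,n_{k^*}$. These runs are disjoint and avoid $k^*$. The numbers $\log(n_a/n_b)$ add up to the first sum in $V$. Keep the runs with $n_a\ge8n_b$, and give each the integer
$$q=\lfloor n_a/(4n_b)\rfloor\ge\max\{2,\ n_a/(8n_b)\}.$$

Process the kept runs from left to right. For each, draw an independent $U$ uniformly from $\{0,\dots,q-1\}$. Add $Un_b$ to the length $n_a$ if the earlier adjustments have nonpositive sum, and subtract it otherwise. Each adjustment is smaller than $n_a/4\le n_{k^*}/4$. By the choice of signs, their running sum stays in $[-n_{k^*}/4,n_{k^*}/4]$.

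Do the same from the right end, and let segment $k^*$ absorb both totals. The resulting $\tau'$ satisfies the constraints in A3. Writing $\Lambda$ for the sum of $\log q$ over all kept runs, we have $\Lambda\ge V-K\log8$.

*Step 2: a random signal.* Fix $\gamma\in(0,1/16)$. Let $\mu$ vanish except on the shortest segment $b$ of each kept run. On that segment, which we call a bump, its first coordinate is $(1+\gamma)\sqrt{2\log q/n_b}$. Then $\mu\in\Theta(\tau)$ and

$$\|\mu\|^2=2(1+\gamma)^2\Lambda\le2(1+3\gamma)\Lambda.$$

*Step 3: decoding.* Take a run on the left, and condition on the earlier variables $U$ on that side. Its bump occupies one of $q$ known disjoint slots of length $n_b$. All these slots lie after the previous bump, so the signal vanishes on the slots to the left of the true one.

Guess the leftmost slot on which the first coordinate of $n_b^{-1/2}\sum Y_i$ exceeds $(1+\gamma/2)\sqrt{2\log q}$. An error requires an earlier slot to exceed this threshold or the true slot to miss it. Its probability is thus at most $q^{-\gamma}+q^{-\gamma^2/4}$, whatever the later bumps are.

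By Fano's inequality, the entropy of $U$ given $Y$ and the earlier variables is at most $\log2+2q^{-\gamma^2/4}\log q\le C_\gamma$. The right side is symmetric. As $Y$ depends on these variables only through $\mu$, the chain rule gives

$$I(\mu;Y)\ge\Lambda-C_\gamma K.$$

*Step 4: weakening the signal.* Put $s_0=1-\sqrt\gamma$. By (1) and monotonicity,

$$2\Lambda-2C_\gamma K\le2s_0(1+3\gamma)\Lambda+\sqrt\gamma\ \mathrm{mmse}(s_0).$$

Therefore $\mathrm{mmse}(s_0)\ge2(1-3\sqrt\gamma)\Lambda-C_\gamma K$, with a new constant. The random signal $\sqrt{s_0}\,\mu$ also lies in $\Theta(\tau)$, and its Bayes risk is

$$s_0\,\mathrm{mmse}(s_0)\ge2(1-4\sqrt\gamma)\Lambda-C_\gamma K.$$

Take $\gamma=(\varepsilon/8)^2$. □

Theorem 1 now follows. Part (b) is Lemma 3 at $\mathbf J(\tau)$, combined with Lemmas 1 and 2(i). For the upper bound in (a), use the uniform prior on the initializations counted in Lemma 2(ii), take $f=\mu$ in Lemma 1, and set $\eta=\varepsilon/4$. For the lower bound, use Lemma 4 and the fact that $\Theta(\tau)$ contains a linear space of dimension $D(K+1)$, whose minimax risk equals its dimension. □

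## D Consequences

### D.1 Rates for Standard Classes

**Corollary 1.** *(i) If all segments have length at least $\delta$, then*

$$H(\tau)\le C(K+1)\Big(D+\log\frac N{(K+1)\delta}\Big).$$

*(ii) Let $D$ be fixed, $K\ge2$ and $N/K\to\infty$. The minimax risk over all signals with at most $K$ change points is $(2+o(1))\lfloor K/2\rfloor\log(N/K)$.*

**Proof:** (i) Put $\bar n=N/(K+1)$. Since $\sum_k\log(n_k/\bar n)\le0$,

$$T\le2\sum_k|\log(n_k/\bar n)|\le4(K+1)\log(\bar n/\delta).$$

Moreover $V\le T/2$ and $L\le K+T/e$.

(ii) Put $m=\lfloor K/2\rfloor$. There are at most $m$ runs in the proof of Lemma 4, and their longest segments have total length at most $N$. By concavity, $V\le m\log(N/m)$ once $N/K$ is large. By (2) and (3), $L=O(K\log\log(N/K))$. The upper bound follows from Theorem 1(b) with $\eta=(\log(N/K))^{-1/2}$.

For the lower bound, apply Theorem 1(a) to $m$ singletons separating $m+1$ nearly equal segments. This configuration has $V=m\log(N/K)-O(K)$. □

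The gain in (i) cannot be obtained by tuning a conventional penalty.

**Proposition 1.** *Let $D=1$, $K\ge4$ and $N=(K+1)n$ with $n$ even. Let $\hat\mu^{(m)}$ be a least squares fit with at most $m$ change points. There is a signal with $K$ equally spaced changes for which, with probability at least $1/2$,*

$$\min_m\|\hat\mu^{(m)}-\mu\|^2\ge(K\log n)/C.$$

*On this signal, the estimator of Section B with $\eta=1/2$ has risk at most $CK$.*

**Proof:** Choose $c_0$ so that $\mathbb P(\max_{i\le n}\xi_i^2\ge c_0\log n)\ge3/4$ for all $n\ge2$. Let $\mu$ alternate between $\pm a$, where $na^2=c_0\log n/64$.

1. Suppose $m\le K/2$. The fit is constant on at least $K/2$ of the disjoint blocks $(\tau_k-n/2,\tau_k+n/2]$. Each such block contributes at least $na^2$ to the loss.

2. Suppose $m>K/2$. One competing segmentation isolates the largest $|Y_i|$ in each of the first $\lfloor K/4\rfloor\ge(K+1)/8$ segments. Each $|Y_i|$ stochastically dominates $|\xi_i|$. By Markov's inequality, with probability at least $1/2$, at least half of these maxima have square at least $c_0\log n$. Least squares maximizes the norm of the projection of $Y$, so on this event $\|\hat\mu^{(m)}\|^2\ge(K+1)c_0\log n/16=4\|\mu\|^2$ for all such $m$. The loss is then at least $\|\mu\|^2$.

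The last claim is Theorem 1(b), with $V=0$ and $L=K$. □

### D.2 Number and Location Estimation

Let $\tau$ now be the true segmentation of $\mu$, with jump sizes $\Delta_k>0$ and energies $E_k=\Delta_k^2r_k$. We report disjoint intervals of positions. An interval is *false* if it contains no change point. The false discovery rate is the expected fraction of reported intervals that are false, with $0/0=0$.

Form $Y^\pm=Y\pm\xi'$ with fresh standard normal noise $\xi'$. These two copies are independent. Apply Section B with $\eta=1/2$ to $Y^+/\sqrt2$ and multiply the result by $\sqrt2$. This gives $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|^2\le CH(\tau)$.

For $1\le h\le\min(t,N-t)$, the interval $I=\{t-h+1,\dots,t+h-1\}$ has *support* $(t-h,t+h]$ and contrast

$$\psi_I(g)=\frac1{\sqrt{2h}}\Big(\sum_{t<i\le t+h}g_i-\sum_{t-h<i\le t}g_i\Big).$$

At level $\lambda>0$, the detector proceeds as follows. The shortest-first order is that of Baranowski, Chen & Fryzlewicz (2019).

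1. Go through the intervals with $|\psi_I(\hat\mu)|^2\ge\lambda$ from shortest to longest. Select each one that is disjoint from those already selected.
2. A selected interval *passes* if $\langle u_I,\psi_I(Y^-)\rangle\ge\sqrt\lambda/4$, where $u_I=\psi_I(\hat\mu)/|\psi_I(\hat\mu)|$.
3. If at least half of the selected intervals pass, report those that pass. Otherwise report nothing.

Say that $\tau_k$ is *found* if it is the only change point in some reported interval of diameter less than $16\lambda/\Delta_k^2$.

**Theorem 2.** *For every signal and every $\lambda>0$, the false discovery rate is at most $2e^{-\lambda/64}$, and*

$$\mathbb E\,\#\{k:E_k\ge64\lambda,\ \tau_k\text{ is not found}\}\le CH(\tau)/\lambda.$$

**Proof:** Condition on $\hat\mu$, and let $m$ intervals be selected. The statistic in step 2 is normal with variance $2$, and it is centered if $I$ is false. A false interval therefore passes with probability at most $e^{-\lambda/64}$. A nonempty report has at least $m/2$ intervals, which proves the first claim.

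Put $Q=\|\hat\mu-\mu\|^2$, and let $Q_I$ be the part of this sum on the support of $I$. By Cauchy–Schwarz, $|\psi_I(\hat\mu-\mu)|^2\le Q_I$. For any family of disjoint intervals, each observation lies in at most two supports, so $\sum_IQ_I\le2Q$.

Call a selected interval *bad* if $Q_I>\lambda/4$, and *good* otherwise. At most $8Q/\lambda$ are bad. A good interval has $\langle u_I,\psi_I(\mu)\rangle\ge\sqrt\lambda/2$. It therefore contains a change point, and it fails with probability at most $e^{-\lambda/64}$. In particular, at most $K$ intervals are good.

For each $k$ with $E_k\ge64\lambda$, let $I_k$ have center $\tau_k$ and $h=\lceil8\lambda/\Delta_k^2\rceil$. Then $h-1<r_k/8$, so these intervals are disjoint and $|\psi_{I_k}(\mu)|^2=h\Delta_k^2/2\ge4\lambda$. Discard the indices with $Q_{I_k}>\lambda$, of which there are at most $2Q/\lambda$.

Every remaining $I_k$ is eligible in step 1. Hence it meets a selected interval $I_k'$ that is no longer than itself. All points of $I_k'$ are within $3(h-1)<r_k/2$ of $\tau_k$. So the intervals $I_k'$ are distinct, and $I_k'$ contains no other change point. Its diameter is at most $2(h-1)<16\lambda/\Delta_k^2$. Thus $\tau_k$ is found whenever $I'_k$ is good and reported.

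Let $z$ count the selected intervals that are bad or fail. If at least half pass, at most $z$ of the remaining change points are not found. Otherwise at most $m\le2z$ are not found. The expectation in the theorem is therefore at most

$$18\,\mathbb EQ/\lambda+2Ke^{-\lambda/64}\le CH(\tau)/\lambda.\qquad\square$$

The level need not be tuned to the configuration.

**Corollary 2.** *Fix $\lambda_0\ge64$, and let $\hat K$ be the largest number of intervals reported at any level $2^j\lambda_0$, $j\ge0$. Then $\mathbb E[(\hat K-K)_+/\hat K]\le4e^{-\lambda_0/64}$. If $E_{\min}=\min_kE_k\ge64\lambda_0$, then also $\mathbb E(K-\hat K)_+\le CH(\tau)/E_{\min}$.*

**Proof:** The first ratio is at most the sum of the false discovery proportions over all levels. For the second bound, apply Theorem 2 at the level in $(E_{\min}/128,E_{\min}/64]$. □

For fixed $D$ and minimum spacing $\delta$, Corollary 1(i) shows that energy of order $\log(eN/(K\delta))$ suffices to find most change points. If $\delta\asymp N/K$ and $E_{\min}\to\infty$, however slowly, then $\hat K/K\to1$ in probability for any choice $\lambda_0\to\infty$ with $\lambda_0\le E_{\min}/64$. These statements concern the proportion found, so they are compatible with the logarithmic lower bounds for finding every change point.

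The energy scale $H/K$ cannot be lowered in general. Fix $D=1$, a number $E\ge1$ and integers $m,r\ge1$, and let $q=\lceil e^E\rceil$. Take $m$ blocks of length $3qr$, and divide the middle third of each into $q$ slots of length $r$. Consider the signals equal to $\sqrt{E/r}$ on one slot per block and zero elsewhere. They have $K=2m$, all energies equal to $E$, and $H\asymp KE$.

**Proposition 2.** *Suppose a method reports disjoint intervals and has false discovery rate at most $\alpha$ on these signals. For one of them, the expected fraction of change points covered by reported intervals of diameter at most $e^{E/16}r$ is at most $2\alpha+Ce^{-E/32}$.*

**Proof:** Choose the slots independently and uniformly. Mark every slot with an endpoint in a reported interval of that diameter or less. Outside an event of probability $2\alpha$, at most half of the reported intervals are false, so at most $4m$ are reported. Each marks at most $3e^{E/16}$ slots. Hence at most $12me^{-E/16}$ blocks have more than $e^{E/8}$ marks.

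Fix a block. The log likelihood ratio between having its bump in a given slot and having no bump is $\mathcal N(E/2,E)$ under the former law. Change measure on the event that this ratio is at most $3E/4$, and average over the slots. The probability that the block has at most $e^{E/8}$ marks, one of them correct, is at most

$$e^{3E/4}e^{E/8}/q+e^{-E/32}\le2e^{-E/32}.$$

Adding the three contributions proves the claim. □

### D.3 Non-Gaussian Sequences

Splitting the data requires Gaussian noise with known covariance. If the sharp constant and the boundary correction are given up, a simple penalty works for all sub-Gaussian noise. Define

$$P(\tau)=D(K+1)+\sum_{k=1}^K\Big|\log\frac{n_{k+1}}{n_k}\Big|.$$

Let $(\tilde\tau,\tilde\mu)$ minimize $\|Y-g\|^2+\beta P(\tau)$ over all $\tau$ and $g\in\mathcal S(\tau)$. Dynamic programming over the last two change points computes it in $O(N^3+DN^2)$ operations. By (2) and Theorem 1(a), $P(\tau)\le CR(\tau)+\partial(\tau)$.

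**Theorem 3.** *Suppose the $\xi_i$ are independent and $\mathbb Ee^{\langle u,\xi_i\rangle}\le e^{|u|^2/2}$ for all $u\in\mathbb R^D$. If $\beta$ exceeds a universal constant, then for every $\mu$, $\tau$ and $f\in\mathcal S(\tau)$,*

$$\mathbb E\|\tilde\mu-\mu\|^2\le3\|\mu-f\|^2+2\beta P(\tau).$$

**Proof:** Fix an initialization $\mathbf J=\mathbf J(\tau')$ with $K'$ windows. Let $\mathcal G$ be the union of the spaces $\mathcal S(t)$ over all $t$ with $t_k\in J_k$, and set

$$\Xi_{\mathbf J}=\sup_{g\in\mathcal G}\{\langle\xi,g-f\rangle-\|g-f\|^2/8\}.$$

By (4), the $k$th segment of any such $t$ contains $B_k$ and lies in $B_k^+=(\min J_{k-1},\max J_k]$, where $|B_k^+|\le2|B_k|$.

Let $g^0$ be a nearest point to $f$ in the closed set $\mathcal G$, with breaks $t_k^0$ and levels $a_k^0$. For $g\in\mathcal G$ with breaks $t_k$ and levels $a_k$, write $g-g^0=p+\sum_kq_{k,t_k}$. Here $p$ has breaks $t_k$ and levels $a_k-a_k^0$. The term $q_{k,t}$ equals $\pm(a_{k+1}^0-a_k^0)$ between $t$ and $t_k^0$, and is zero elsewhere.

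On the cores $g-g^0=p$, so $\|p\|^2\le2\|g-g^0\|^2$. Also $\|g^0-f\|\le\|g-f\|$ and $\|g-g^0\|\le2\|g-f\|$. The terms $q_{k,t_k}$ have disjoint supports, so

$$\|g^0-f\|^2+\|p\|^2+\sum_k\|q_{k,t_k}\|^2\le(1+8+24)\|g-f\|^2.$$

With $\kappa=1/264$, this gives $\Xi_{\mathbf J}\le\Gamma_0+\sum_{k=1}^{K'+1}\Gamma_k+\sum_{k=1}^{K'}\Gamma_k'$, where

$$\Gamma_0=\langle\xi,g^0-f\rangle-\kappa\|g^0-f\|^2,\qquad\Gamma_k=\max_{I\subseteq B_k^+}\frac{|\sum_{i\in I}\xi_i|^2}{4\kappa|B_k|},\qquad\Gamma_k'=\max_{t\in J_k}\{\langle\xi,q_{k,t}\rangle-\kappa\|q_{k,t}\|^2\},$$

and $I$ ranges over intervals. We bound the three kinds of terms in turn.

1. Sub-Gaussianity gives $\mathbb Ee^{2\kappa\Gamma_0}\le1$.
2. Ville's inequality, applied on each side of $t_k^0$, gives $\mathbb P(\Gamma_k'>x)\le2e^{-2\kappa x}$.
3. A sum $S_n$ of $n$ noise vectors satisfies $\mathbb Ee^{|S_n|^2/(4n)}\le2^{D/2}$, by integrating the sub-Gaussian bound over $u\sim\mathcal N(0,I/(2n))$. An interval sum is a difference of two partial sums. Doob's $L^2$ inequality therefore gives $\mathbb Ee^{\kappa\Gamma_k/8}\le4\cdot2^{D/2}$.

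The $\Gamma_k'$ are independent, as are the $\Gamma_k$ with $k\ge1$ of a given parity. Hölder's inequality over these three groups and $\Gamma_0$ yields $\mathbb Ee^{\kappa\Xi_{\mathbf J}/32}\le e^{CD(K'+1)}$. Summing against $\Pi$ and applying Jensen's inequality,

$$\mathbb E\max_{\mathbf J}\big\{\kappa\Xi_{\mathbf J}/32-CD(K'+1)+\log\Pi(\mathbf J)\big\}\le0,$$

where the maximum is over initializations of the form $\mathbf J(\tau')$. Evaluate at $\mathbf J(\tilde\tau)$ and use Lemma 2(i) together with $V+L\le P$. This gives

$$\mathbb E\langle\xi,\tilde\mu-f\rangle\le\tfrac18\mathbb E\|\tilde\mu-f\|^2+C\,\mathbb EP(\tilde\tau).$$

The definition of the minimizer gives

$$\|\tilde\mu-\mu\|^2+\beta P(\tilde\tau)\le\|f-\mu\|^2+\beta P(\tau)+2\langle\xi,\tilde\mu-f\rangle.$$

Take expectations, let $\beta\ge2C$, and use $\|\tilde\mu-f\|^2\le2\|\tilde\mu-\mu\|^2+2\|f-\mu\|^2$. Rearranging proves the theorem. □
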